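\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{Stat}{Statement}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\En}{\mathcal{E}}

\title{Estimates of the failure probability of a monotone system with arbitrary independent stationary components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability that a repairable system fails within a given time is usually computed in the Markov model, where lifetimes and repair times are replaced by exponential ones with the same means. We determine how optimistic this model can be for monotone systems of independent stationary two-state components. Whatever the laws of the components, their number and the time horizon, the true probability is at most $CK$ times the Markov one. Here $C$ is an absolute constant and $K$ is the number of separated time scales of the system. The order $K$ is attained, and $K=1$ if no mean repair time exceeds any mean lifetime. For horizons that are short compared with the mean lifetimes, the best factor is asymptotically $2$. A reverse estimate holds under a condition on the correlation functions.
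\end{abstract}

\section{Introduction. Main results}

A redundant system with repair fails when the number of its faulty elements, or another increasing function of their states, reaches a high level. Guaranteed (pessimistic) estimates of the probability that this happens by time $t$ are a classical aim of reliability theory \cite{gbs}. If the whole system regenerates, the time to failure is a geometric sum and can be compared with an exponential random variable \cite{bro90}, \cite{ck}, \cite{ka}. Recent two-sided estimates of this kind are due to Akbash, Matsak and Zakusylo \cite{amz}. They involve the probability of failure in one cycle and certain conditional moments of the cycle. As those authors point out, such parameters are hard to obtain explicitly outside the exponential case. Moreover, a system with non-exponential lifetimes may have no regeneration points at all.

In practice, therefore, all distributions are replaced by exponential ones with the same means. For independent components this changes neither the stationary probability of system failure nor its frequency (\cite{aj}, ch.~4). It does change the distribution of the time to the first failure, and we ask by how much.

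Inequalities for this time are known for exponential components \cite{ross}, \cite{bro84}, and for exponential lifetimes with repair times of decreasing failure rate \cite{bp}. For general distributions there are limit theorems and bounds designed for a fixed structure with fast repair (\cite{aj}, ch.~4, \cite{kov}). We know of no earlier comparison with the Markov model that is uniform in the distributions and in the size and structure of the system. In this article we obtain such a comparison and show that its order is exact.

Let $X_1(s),\ldots,X_n(s)$, $s\ge0$, be independent, strictly stationary, right-continuous processes with values in $\{0,1\}$ and finitely many jumps on bounded intervals. State $1$ means that the component is faulty. Let $p_i=\PP(X_i(0)=1)$, and let $\nu_i$ be the mean number of jumps $0\to1$ per unit time. We assume throughout that $0<p_i<1$ and $0<\nu_i<\infty$, and put
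\[
a_i=\frac{1-p_i}{\nu_i},\qquad b_i=\frac{p_i}{\nu_i},\qquad
\gamma_i=\frac1{a_i}+\frac1{b_i}=\frac{\nu_i}{p_i(1-p_i)} .
\]
The basic example is a stationary alternating renewal process with mean lifetime $a_i$ and mean repair time $b_i$. However, the successive lifetimes and repair times of one component may be dependent in any way.

Let $X=(X_1,\ldots,X_n)$, let $\Phi$ be a nondecreasing function on $\{0,1\}^n$, and put
\[
F=\{x:\Phi(x)\ge u\},\qquad \tau_X=\inf(s\ge0:\ X(s)\in F).
\]
We exclude the trivial cases $F=\emptyset$ and $F=\{0,1\}^n$. Two other systems with independent components and the same $a_i,b_i$ will be used. In the \emph{Markov model} $Y$, the component $Y_i$ is the stationary Markov chain with failure rate $1/a_i$ and repair rate $1/b_i$. In the \emph{periodic model} $X^\circ$, lifetimes and repair times are constant:
\[
X_i^\circ(s)=I\big((s+U_i)\bmod(a_i+b_i)<b_i\big),
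\]
where $U_i$ is uniform on $[0,a_i+b_i)$ and $I$ denotes an indicator.

We define the \emph{number of time scales} $K$ as the largest number of pairwise disjoint intervals among
\[
J_i=[\min(a_i,b_i),\ a_i+b_i],\qquad i=1,\ldots,n .
\]
Thus $K\ge2$ only if the whole mean cycle of some component is shorter than both mean phases of another. In particular, $K=1$ whenever $\max_i b_i\le\min_i a_i$, however large $n$ is and however different the repair times are. Finally, let $r_i(s)$ be the correlation coefficient of $X_i(0)$ and $X_i(s)$, and put
\[
\kappa(t)=\max_i\ \sup_{q\ge1}\ q\gamma_i\int_0^t|r_i(s)|^q\,ds .
\]

Our main result is the following.

\begin{thm}\label{t1}
(i) For every monotone system of independent stationary components as above and every $t>0$,
\begin{equation}\label{main}
\frac{\PP(\tau_Y\le t)}{e\,(1+2\kappa(t))}\ \le\ \PP(\tau_X\le t)\ \le\ 1200\,K\,\PP(\tau_Y\le t).
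\end{equation}
(ii) For every $K\ge1$ there are a parallel system of periodic components with $K$ time scales and a time $t$ such that $\PP(\tau_X\le t)\ge (K/9)\,\PP(\tau_Y\le t)$. All the $p_i$, and $\PP(\tau_X\le t)$ itself, can be taken arbitrarily small.
\end{thm}

The constant $1200$ has not been optimized. In the regime of most practical interest we find the best constant. Put
\[
a=\min_i\max(a_i,b_i),\qquad b=\max_i\min(a_i,b_i).
\]
If all $p_i\le1/2$, these are the shortest mean lifetime and the longest mean repair time.

\begin{thm}\label{t2}
Let the system be as in Theorem \ref{t1}(i).

(i) If $t\le a$, then $\PP(\tau_X\le t)\le\PP(\tau_{X^\circ}\le t)$. If $t\le a/2$, then
\begin{equation}\label{short}
\PP(\tau_X\le t)\le 2\,(1+t/a)^2\,\PP(\tau_Y\le t).
\end{equation}

(ii) If $b\le a/4$, then for all $t>0$
\begin{equation}\label{rate}
\PP(\tau_X\le t)\le 2\big(1+\sqrt{b/a}\big)^3\,\frac{t+b}{\E\tau_Y}.
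\end{equation}

(iii) The factor $2$ cannot be decreased in (\ref{short}) or in (\ref{rate}).
\end{thm}

\begin{cor}\label{c1}
For every such system $\E\tau_X\ge \E\tau_Y/(2400K)-b$. If $b\le a/4$, then $2400K$ can be replaced by $4(1+\sqrt{b/a})^3$.
\end{cor}

\begin{rem}
The classical estimate that uses only the means $a_i,b_i$ is
\begin{equation}\label{freq}
\PP(\tau_X\le t)\le\PP(X(0)\in F)+t\,\omega ,
\end{equation}
where $\omega$ is the stationary frequency of entrances into $F$. It counts every entrance, and entrances may come in large clusters. In Example 1 its right-hand side grows like $\sqrt n$, while that of (\ref{rate}) stays small. For $K=1$, Theorem \ref{t1} identifies the best estimate in terms of the means up to an absolute constant, for every structure and every horizon. Indeed, $Y$ is itself one of the admissible systems.
\end{rem}

\begin{rem}
Some condition is needed for a lower estimate: if $X$ is periodic with a common period, $\PP(\tau_X\le t)$ stops growing after one period. For Markov components $\kappa(t)\le1$, and a bound for renewal components is given in Example 1. The left inequality in (\ref{main}) is an application of the standard second moment method (see \cite{bpp}, \cite{steif}). The substance of Theorem \ref{t1} is the right inequality and its sharpness.
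\end{rem}

\begin{rem}
Independence and stationarity are used throughout. The theorems do not cover components that queue for a common repair facility, or a start with all components new.
\end{rem}

Section 2 contains three lemmas. They allow us to replace arbitrary components by Markov or periodic ones on short intervals, and to estimate maxima there. In Section 3 these local estimates are combined over all scales at the cost of a single factor $K$. Section 4 treats renewal components and gives the examples that prove Theorem \ref{t1}(ii) and Theorem \ref{t2}(iii).

\section{Three lemmas for two-state processes}

Let $\pi$ be the law of $X(0)$. Norms and scalar products of functions on $\{0,1\}^n$ are taken in $L^2(\pi)$, and $\pi(g)$ is the mean of $g$. The functions
\[
\prod_{i\in S}\frac{x_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad S\subset\{1,\ldots,n\},
\]
form an orthonormal basis. They are eigenfunctions of the generator $L$ of $Y$, with eigenvalues $-\gamma_S$, where $\gamma_S=\sum_{i\in S}\gamma_i$. Let $\hat g(S)$ be the coefficients of $g$ in this basis. Put $\nabla_ig=g|_{x_i=1}-g|_{x_i=0}$ and
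\begin{gather*}
\En_i(g)=\nu_i\|\nabla_ig\|^2=\gamma_i\sum_{S\ni i}\hat g(S)^2,\\
\En(g)=\sum_i\En_i(g)=\langle g,-Lg\rangle,\qquad Q_t(g)=\|g\|^2+t\En(g).
\end{gather*}
By independence,
\begin{equation}\label{cov}
\E\,g(X(0))g(X(s))=\sum_S\hat g(S)^2\prod_{i\in S}r_i(s).
\end{equation}
Also
\begin{equation}\label{two}
\PP(X_i(0)=0,\,X_i(s)=1)=p_i(1-p_i)(1-r_i(s))\le\nu_i\min(s,b_i),
\end{equation}
so that $1-r_i(s)\le\gamma_is$. Since $1-\prod r_i\le\sum(1-r_i)$ for numbers $r_i\in[-1,1]$,
\begin{equation}\label{inc}
\Delta_X(s,g):=\tfrac12\E\big(g(X(s))-g(X(0))\big)^2
=\sum_S\hat g(S)^2\Big(1-\prod_{i\in S}r_i(s)\Big)\le s\En(g).
\end{equation}

The first lemma collects standard facts on reversible chains (compare \cite{ab}).

\begin{lem}\label{l1}
Let $f(x)=\E(e^{-\tau_Y/t}\mid Y(0)=x)$ and $\mu=f-tLf$. Then $f$ is nondecreasing, $0\le f\le1$, and $f=1$ on $F$. The function $\mu$ is nonnegative and vanishes outside $F$, and $\pi(\mu)=Q_t(f)$. Moreover,
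\begin{equation}\label{cap}
e^{-1}\PP(\tau_Y\le t)\le Q_t(f)\le\PP(\tau_Y\le t),\qquad Q_t(f)\le\frac{t+b}{\E\tau_Y}.
\end{equation}
\end{lem}

{\it Proof of Lemma \ref{l1}.}
Copies of $Y$ started from ordered states can be coupled so that they stay ordered. Hence $f$ is nondecreasing. A first-step decomposition gives $\mu=0$ outside $F$. On $F$ the function $f$ is maximal, so $\mu\ge0$. Therefore
\[
Q_t(f)=\langle f,\mu\rangle=\pi(\mu)=\pi(f)=\int_0^\infty e^{-y}\,\PP(\tau_Y\le ty)\,dy ,
\]
which gives the first inequality. Let $L'$ be the generator of $Y$ killed on $F$. It is self-adjoint, so $\PP(\tau_Y>s)=\langle I_{F^c},e^{sL'}I_{F^c}\rangle$ is convex in $s$. Jensen's inequality now gives the second inequality.

Let $\ell(x)=\E(\tau_Y\mid Y(0)=x)$. Then $\ell=0$ on $F$ and $-L\ell=1$ outside $F$, so $\En(\ell)=\E\tau_Y$. The function $g=1-\ell/\E\tau_Y$ equals $1$ on $F$, has mean zero, and satisfies $\En(g)=1/\E\tau_Y$. Since all $\gamma_i\ge1/b$, we have $\|g\|^2\le b\En(g)$. Finally, $Q_t(f)=\langle g,f-tLf\rangle\le (Q_t(g)Q_t(f))^{1/2}$, and so $Q_t(f)\le Q_t(g)\le(t+b)/\E\tau_Y$. $\Box$

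\medskip

Let $D$ be a finite set of times. We say that a $\{0,1\}$-valued process $Z_i$ \emph{dominates} $X_i$ on $D$ if, for every $C\subset D$,
\[
\PP(X_i(s)=1\mbox{ for some }s\in C)\le\PP(Z_i(s)=1\mbox{ for some }s\in C).
\]

\begin{lem}\label{l2}
(i) Let the $Z_i$ be independent, and let $Z_i$ dominate $X_i$ on $D$ for each $i$. Then, for all nonnegative nonincreasing functions $v_s$ on $\{0,1\}^n$,
\[
\E\prod_{s\in D}v_s(X(s))\ge\E\prod_{s\in D}v_s(Z(s)).
\]

(ii) $X_i^\circ$ dominates $X_i$ on every finite $D\subset[0,\max(a_i,b_i)]$.

(iii) Let $D=\{0,h,\ldots,Nh\}$, $T=Nh$ and $\gamma_iT\le1/8$. Then $X_i$ is dominated on $D$ by a stationary Markov chain $Z_i$ with $\PP(Z_i(0)=1)=p_i$ and correlation function $e^{-\gamma_i's}$, where
\begin{equation}\label{close}
0\le\gamma_i'\le2\gamma_i,\qquad 0\le r_i(h)-e^{-\gamma_i'h}\le2\gamma_i^2Th .
\end{equation}
\end{lem}

{\it Proof of Lemma \ref{l2}.}
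(i) By linearity we may assume that the $v_s$ are indicators of decreasing sets. Fix the paths of all components except the $i$th. The product is then either zero or the indicator that the $i$th component vanishes on some set $C\subset D$. So replacing $X_i$ by an independent $Z_i$ does not increase the expectation. Do this for $i=1,\ldots,n$.

(ii) Let $C=\{s_0<\dots<s_k\}$ and $d=s_k-s_0$. If $X_i=1$ somewhere on $C$, then either $X_i(s_0)=1$, or $X_i(s_{j-1})=0$ and $X_i(s_j)=1$ for some $j$. By (\ref{two}) this has probability at most
\[
\nu_i\Big(b_i+\sum_j\min(s_j-s_{j-1},b_i)\Big).
\]
For $X_i^\circ$ the probability is the normalized length of a union of arcs of length $b_i$ on a circle of length $a_i+b_i=1/\nu_i$. It equals
\[
\nu_i\Big(\min(a_i+b_i-d,\,b_i)+\sum_j\min(s_j-s_{j-1},b_i)\Big).
\]
If $d\le a_i$, the two expressions coincide. If $a_i<d\le b_i$, the second equals $1$.

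(iii) Put $\theta=1-r_i(h)\le\gamma_ih$, so that $N\theta\le\gamma_iT\le1/8$. Define $\gamma_i'$ by $e^{-\gamma_i'T}=1-N\theta$. By concavity, $1-e^{-\gamma_i'jh}\ge j\theta$ for $0\le j\le N$. Hence
\[
\theta\le1-e^{-\gamma_i'h}\le\gamma_i'h\le\frac{\theta}{1-N\theta},
\]
and (\ref{close}) follows. Suppose that the extreme points of $C\subset D$ are $jh$ apart. By (\ref{two}), $X_i=1$ somewhere on $C$ with probability at most
\[
p_i+p_i(1-p_i)j\theta\le p_i+p_i(1-p_i)(1-e^{-\gamma_i'jh}).
\]
The right-hand side is the probability that $Z_i=1$ at one of these extreme points. $\Box$

\medskip

The next lemma adapts the forward--backward martingale decomposition of Lyons and Zheng \cite{lz} to periodic components. For reversible Markov processes, maximal inequalities of this type are known \cite{kv}, \cite{lz}.

\begin{lem}\label{l3}
Let $0<2T\le\alpha\le\infty$. Let $Z$ have independent components, each of which is either a stationary Markov chain with $\PP(Z_i(0)=1)=p_i$, or the process $X_i^\circ$ with $\max(a_i,b_i)\ge\alpha$. Let $\nu_i'\ge0$ be the frequency of the jumps $0\to1$ of $Z_i$. For a real function $g$ put $Q=\|g\|^2+T\sum_i\nu_i'\|\nabla_ig\|^2$. Then
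\begin{gather}
\E\sup_{s\le T}g(Z(s))^2\le36\,Q,\label{strong}\\
\PP\Big(\sup_{s\le T}g(Z(s))\ge1\Big)\le2(1+T/\alpha)^2Q.\label{weak}
\end{gather}
\end{lem}

{\it Proof of Lemma \ref{l3}.}
Since $g$ is arbitrary, we may exchange the labels $0$ and $1$ of any component. So we assume that $a_i\ge\alpha$ for the periodic ones. Let $N_i$ count the jumps $0\to1$ of $Z_i$. On $[0,T]$, in the filtration of $Z$, it has intensity
\[
\lambda_i(s)=\frac{\nu_i'\,I(Z_i(s-)=0)}{1-p_i}\qquad\mbox{or}\qquad
\lambda_i(s)=\frac{I(Z_i=0\mbox{ on }[0,s))}{a_i-s}
\]
in the Markov and the periodic case respectively. In both cases $\E\lambda_i(s)=\nu_i'$. Different components almost surely have no common jumps, and $\nabla_ig(Z(s))$ is independent of $Z_i$. Hence
\[
M(s)=\sum_i\int_{(0,s]}\nabla_ig(Z(y-))\,\big(dN_i(y)-\lambda_i(y)dy\big)
\]
is a martingale with $\E M(T)^2=Q-\|g\|^2$.

The reversed process $\tilde Z(s)=Z((T-s)-)$ has the same law as $Z$. Let $\tilde\lambda_i$ and $\tilde M$ be constructed from it in the same way. Then $W(s)=g(\tilde Z(0))+\tilde M(s)$ is a martingale in the filtration of $\tilde Z$, and $\E W(T)^2=Q$. The jumps $0\to1$ of $\tilde Z_i$ are the jumps $1\to0$ of $Z_i$. Summing the jumps of $g(Z)$ over $(s,T]$, we obtain, almost surely for all $s\le T$,
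\begin{equation}\label{dec}
g(Z(s))=W((T-s)-)-\big(M(T)-M(s)\big)-\int_s^T\beta(y)\,dy .
\end{equation}
Here left limits at $0$ mean values at $0$, and
\[
\beta(y)=\sum_i\nabla_ig(Z(y))\,\xi_i(y),\qquad \xi_i(y)=\lambda_i(y)-\tilde\lambda_i(T-y).
\]

Fix $y\in(0,T)$. For a Markov component $\xi_i(y)=0$ almost surely. For a periodic one, $\xi_i(y)$ has mean zero and vanishes almost surely on $\{Z_i(y)=1\}$, so $\E(\xi_i(y)\mid Z_i(y))=0$. Furthermore,
\begin{align*}
\E\xi_i(y)^2&=\nu_i\left(\frac1{a_i-y}+\frac1{a_i-T+y}-\frac{2(a_i-T)}{(a_i-y)(a_i-T+y)}\right)\\
&=\frac{\nu_iT}{(a_i-y)(a_i-T+y)}\le\frac{2\nu_iT}{\alpha^2}.
\end{align*}
Given $Z(y)$, the $\xi_i(y)$ are independent and centered. So the terms of $\beta(y)$ are orthogonal, and $\E\beta(y)^2\le2Q/\alpha^2$. For $V=\int_0^T|\beta(y)|dy$ this gives
\[
\E V^2\le2(T/\alpha)^2Q\le Q .
\]
By (\ref{dec}) and Doob's inequality, the $L^2$ norm of $\sup_s|g(Z(s))|$ is at most $(2+3+1)\sqrt Q$. This is (\ref{strong}).

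Now let $W^*=\sup_sW(s)$ and $\delta>0$. Doob's inequality $x\PP(W^*>x)\le\E(W(T);W^*>x)$ implies $\delta\,\PP(W^*>x)\le\E(W(T)-x+\delta)_+$. Integrating over $x>\delta$, we get $\E(W^*-\delta)_+\le Q/(2\delta)$. So for every event $A$
\[
\E(W^*;A)\le\inf_{\delta>0}\big(\delta\PP(A)+Q/(2\delta)\big)=\sqrt{2Q\,\PP(A)} .
\]
Let $A$ be the event in (\ref{weak}), and let $\sigma$ be the minimum of $T$ and the first time at which $g(Z)\ge1$. By optional stopping, $\E(M(T)-M(\sigma);A)=0$. Thus (\ref{dec}) at $s=\sigma$ gives
\[
\PP(A)\le\E(W^*;A)+\E(V;A)\le(1+T/\alpha)\sqrt{2Q\,\PP(A)},
\]
which is (\ref{weak}). $\Box$

\section{Proofs of the estimates}

Throughout this section $f$ and $\mu$ are the functions of Lemma \ref{l1}. By right-continuity, $\PP(\tau_X\le t)$ is the limit, as $j\to\infty$, of the probability that $X$ visits $F$ on the grid of mesh $t2^{-j}$ in $[0,t]$.

\medskip

{\it Proof of the right inequality in (\ref{main}).}
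By Lemma \ref{l1} it is enough to show that
\begin{equation}\label{goal}
\PP(\tau_X\le t)\le1200\,K\,Q_t(f).
\end{equation}

{\it Step 1. Scales and ranks.}
There is a set of at most $K$ points that meets every $J_i$. To find it, take the smallest right endpoint, discard the intervals containing it, and repeat; the intervals that supply the points are disjoint. For each such point $z$, choose the number of the form $t2^{-j}$, $j\in\mathbb Z$, lying in $(z/8,z/4]$. For every $i$, one of the chosen numbers $T$ then satisfies
\[
\gamma_iT>1/8,\qquad 2T\le\max(a_i,b_i).
\]
Put $T_0=t$, and let $T_1>\dots>T_m$ be the chosen numbers that are less than $t$. Here $0\le m\le K$. Define the \emph{rank} $k(i)$ as the largest $k\in\{1,\ldots,m\}$ with $\gamma_iT_k>1/8$, and put $k(i)=0$ if there is none. Then
\begin{equation}\label{rank}
2T_{k(i)}\le\max(a_i,b_i),\qquad \gamma_iT_k\le\tfrac18\ \ (k(i)<k\le m),\qquad \sum_{k(i)<k\le m}\gamma_iT_k\le\tfrac14 .
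\end{equation}
Let $T_{m+1}=t2^{-j}<T_m$ be arbitrary, and let $D_k$ be the grid of mesh $T_k$ in $[0,t]$.

Let $f_k$ be obtained by averaging $f$, with respect to $\pi$, over the coordinates of rank greater than $k$. These functions are nondecreasing, and $f_m=f$. For $k\ge1$ put $d_k=f_k-f_{k-1}$. The expansion of $d_k$ consists of those terms of $f$ for which the largest rank in $S$ is $k$. Hence
\begin{equation}\label{orth}
\En(f_0)+\sum_{k=1}^m\En(d_k)=\En(f),\qquad\|d_k\|^2\le8T_k\En(d_k).
\end{equation}

Put $R_k=\max_{s\in D_{k+1}}f_k(X(s))$ for $0\le k\le m$, and for $k\ge1$ let
\[
H_k=\max_{s\in D_{k+1},\,s\le T_k}f_k(X(s))-\max\big(f_{k-1}(X(0)),\,f_{k-1}(X(T_k))\big).
\]
The difference $R_k-R_{k-1}$ does not exceed the largest of the $t/T_k$ time shifts of $H_k$ to the cells of $D_k$. By stationarity, for every $\delta>0$,
\begin{equation}\label{chain}
\E\big(R_m-(2m+1)\delta\big)_+\le\E(R_0-\delta)_++t\sum_{k=1}^m\frac{\E(H_k-2\delta)_+}{T_k}.
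\end{equation}
By (\ref{rank}) and Lemma \ref{l2}(i),(ii), $R_0$ increases stochastically when the components of rank $0$ are replaced by periodic ones. Since $(y-\delta)_+\le y^2/(4\delta)$, inequality (\ref{strong}) gives
\begin{equation}\label{zero}
\E(R_0-\delta)_+\le\frac9\delta\big(\|f\|^2+t\En(f_0)\big).
\end{equation}

{\it Step 2. One cell.}
Bounding each term of the sum in (\ref{chain}) by a multiple of $\En(f)/\delta$ would lead to the factor $K^2$. We shall instead find bounds that telescope.

Fix $1\le k\le m$. Write $T=T_k$, $h=T_{k+1}$, $N=T/h$ and $D=\{0,h,\ldots,T\}$. Only components of rank at most $k$ occur in $H_k$. Let $Z$ be the system of independent components in which those of rank $k$ are periodic and those of smaller rank are the Markov chains of Lemma \ref{l2}(iii). By (\ref{rank}), each $Z_i$ dominates $X_i$ on $D$, and Lemma \ref{l3} applies to $Z$ with $\alpha=2T$.

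For real $c$ let $\psi_c(y)$ be equal to $1$ for $y\le c$, equal to $0$ for $y\ge c+\delta$, and linear in between. The function $v_c=\psi_c(f_{k-1})$ is nonincreasing and takes values in $[0,1]$. Introduce the events
\[
A_c(X)=\Big\{\max_{s\in D}f_k(X(s))\le c+2\delta\Big\},\qquad
B_c=\Big\{\max_{s\in D}f_{k-1}(Z(s))<c+\delta\Big\},
\]
and define $A_c(Z)$ in the same way. The quantity $(H_k-2\delta)_+$ is the length of the set of those $c$ for which $v_c(X(0))=v_c(X(T))=1$ and $A_c(X)$ fails. Therefore
\begin{equation}\label{layer}
\E(H_k-2\delta)_+\le\int\E\big[v_c(X(0))v_c(X(T))\,(1-I(A_c(X)))\big]\,dc .
\end{equation}
We have $\E\,v_c(X(0))v_c(X(T))=\|v_c\|^2-\Delta_X(T,v_c)$. By Lemma \ref{l2}(i),
\begin{align*}
\E\big[v_c(X(0))v_c(X(T));A_c(X)\big]&\ge\E\big[v_c(Z(0))v_c(Z(T));A_c(Z)\big]\\
&\ge\E\big[v_c(Z(0))v_c(Z(T));B_c\big]-\PP(B_c\setminus A_c(Z)).
\end{align*}

The last expectation involves only the Markov components of $Z$. Let $\mathcal P$ be their transition operator over time $h$, and let $\Pi$ be multiplication by $I(f_{k-1}<c+\delta)$. Then $\Pi v_c=v_c$, and $\Pi\mathcal P\Pi$ is self-adjoint with spectrum in $[0,1]$. Since $y^N\ge1-N(1-y)$ on $[0,1]$,
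\[
\E\big[v_c(Z(0))v_c(Z(T));B_c\big]=\langle v_c,(\Pi\mathcal P\Pi)^Nv_c\rangle\ge\|v_c\|^2-N\Delta_Z(h,v_c).
\]
Next we apply the identity in (\ref{inc}) to $X$ and to $Z$. By (\ref{close}),
\[
\Delta_Z(h,v_c)-\Delta_X(h,v_c)\le\sum_S\hat v_c(S)^2\sum_{i\in S}2\gamma_i^2Th
=2h\sum_{i:\,k(i)<k}\gamma_iT\,\En_i(v_c).
\]
Altogether, the integrand in (\ref{layer}), divided by $T$, is at most
\begin{equation}\label{four}
\frac{\Delta_X(h,v_c)}h-\frac{\Delta_X(T,v_c)}T+2\sum_{i:\,k(i)<k}\gamma_iT\,\En_i(v_c)+\frac{\PP(B_c\setminus A_c(Z))}T .
\end{equation}

{\it Step 3. Integration over the level.}
Writing $\psi_c(y)-\psi_c(z)$ as an integral of $\psi_c'$, we find that
\[
\int\big(\psi_c(y)-\psi_c(z)\big)^2dc=\chi(y-z),\qquad
\chi(x)=\frac1{\delta^2}\int_0^x\!\!\int_0^x(\delta-|y_1-y_2|)_+\,dy_1dy_2 .
\]
We have $0\le\chi(x)\le x^2/\delta$. Also $\chi$ is convex, because $\chi''(x)=2(\delta-|x|)_+/\delta^2$. Put
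\[
\Lambda_k=\frac1{2T_k}\,\E\,\chi\big(f_{k-1}(X(T_k))-f_{k-1}(X(0))\big),\qquad1\le k\le m+1 .
\]
We integrate the four terms of (\ref{four}) over $c$. The second gives $-\Lambda_k$. The first gives
\[
\frac1{2h}\,\E\,\chi\big(f_{k-1}(X(h))-f_{k-1}(X(0))\big)\le\Lambda_{k+1}.
\]
This is Jensen's inequality, since the argument of $\chi$ is the conditional expectation of $f_k(X(h))-f_k(X(0))$ given the paths of the components of rank less than $k$. For the third term,
\[
\int\En_i(v_c)\,dc=\nu_i\,\pi\big(\chi(\nabla_if_{k-1})\big)\le\En_i(f_{k-1})/\delta\le\En_i(f)/\delta .
\]
For the fourth, (\ref{strong}), (\ref{close}) and (\ref{orth}) give
\begin{align*}
\int\PP(B_c\setminus A_c(Z))\,dc&=\E\Big(\max_Df_k(Z)-\max_Df_{k-1}(Z)-\delta\Big)_+
\le\frac1{4\delta}\,\E\max_Dd_k(Z)^2\\
&\le\frac9\delta\big(\|d_k\|^2+2T\En(d_k)\big)\le\frac{90\,T}\delta\,\En(d_k).
\end{align*}
Thus
\begin{equation}\label{tel}
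\frac{\E(H_k-2\delta)_+}{T_k}\le\Lambda_{k+1}-\Lambda_k+\frac2\delta\sum_{i:\,k(i)<k}\gamma_iT_k\,\En_i(f)+\frac{90}\delta\,\En(d_k).
\end{equation}

{\it Step 4. Summation.}
Clearly $\Lambda_1\ge0$, and $\Lambda_{m+1}\le\En(f)/\delta$ by (\ref{inc}). Insert (\ref{zero}) and (\ref{tel}) into (\ref{chain}), and use (\ref{rank}) and (\ref{orth}). We obtain
\[
\E\big(R_m-(2m+1)\delta\big)_+\le\frac{9\|f\|^2+(1+\frac12+90)\,t\En(f)}\delta\le\frac{92}\delta\,Q_t(f).
\]
Take $\delta=1/(6K)$, so that $(2m+1)\delta\le1/2$. If $X$ visits $F$ on $D_{m+1}$, then $R_m=1$. The probability of such a visit is therefore at most $1104\,K\,Q_t(f)$. Letting $T_{m+1}\to0$ proves (\ref{goal}). $\Box$

\medskip

{\it Proof of the left inequality in (\ref{main}).}
Write $\kappa=\kappa(t)$. For $S\ne\emptyset$, H\"older's inequality with exponents $\gamma_S/\gamma_i$, $i\in S$, gives $\int_0^t\prod_{i\in S}|r_i(s)|\,ds\le\kappa/\gamma_S$. Let $\zeta=t^{-1}\int_0^t\mu(X(s))ds$. Then $\E\zeta=Q_t(f)$. Since $\hat\mu(S)=(1+t\gamma_S)\hat f(S)$, formula (\ref{cov}) yields
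\[
\E\zeta^2\le\sum_S\hat\mu(S)^2\min\Big(1,\frac{2\kappa}{t\gamma_S}\Big)
\le(1+2\kappa)\sum_S\frac{\hat\mu(S)^2}{1+t\gamma_S}=(1+2\kappa)Q_t(f).
\]
As $\mu$ vanishes outside $F$, we get $\PP(\tau_X\le t)\ge\PP(\zeta>0)\ge(\E\zeta)^2/\E\zeta^2$. It remains to apply (\ref{cap}). $\Box$

\medskip

{\it Proof of Theorem \ref{t2}(i),(ii).}
The comparison with $X^\circ$ follows from Lemma \ref{l2}(i),(ii), applied with $v_s=I_{F^c}$ on finer and finer grids. For $t\le a/2$, inequality (\ref{weak}) with $g=f$ and $\alpha=a$ then gives
\[
\PP(\tau_X\le t)\le2(1+t/a)^2Q_t(f).
\]
By (\ref{cap}) this implies (\ref{short}), and also the bound $2(1+t/a)^2(t+b)/\E\tau_Y$.

Now let $b\le a/4$ and let $t$ be arbitrary. Divide $[0,t]$ into $N=\lceil t/\sqrt{ab}\,\rceil$ equal parts. Their length is at most $\sqrt{ab}\le a/2$, so by stationarity
\[
\PP(\tau_X\le t)\le2\big(1+\sqrt{b/a}\big)^2\,\frac{t+Nb}{\E\tau_Y}.
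\]
Since $t+Nb\le(1+\sqrt{b/a})(t+b)$, we obtain (\ref{rate}). $\Box$

\medskip

{\it Proof of Corollary \ref{c1}.}
By (\ref{goal}) and (\ref{cap}), $\PP(\tau_X\le t)\le(t+b)/\theta$ for all $t$, where $\theta=\E\tau_Y/(1200K)$. Hence $\E\tau_X\ge(\theta-b)_+^2/(2\theta)\ge\theta/2-b$. For the second assertion use (\ref{rate}) instead. $\Box$

\section{Examples}

{\bf Example 1. Renewal components and the number of faulty elements.}

\medskip

Let the components be stationary alternating renewal processes with independent lifetimes and repair times. Suppose that there are $A\ge1$ and $B>0$ such that, for every $i$:
\begin{itemize}
\item $t\le a_i$ and $\eta_i:=Ab_i/a_i\le1/2$;
\item the lifetime has failure rate at most $A/a_i$ at ages up to $t$;
\item the stationary residual repair time has tail $\bar G_i(s)\le e^{-s/(Bb_i)}$.
\end{itemize}
Given $X_i(0)=1$, the component is faulty at time $s\le t$ either because the initial repair is unfinished or because of a new failure. This has probability at most $\bar G_i(s)+\eta_i(1-\bar G_i(s))$. The correlation $r_i(s)$ lies between $-b_i/a_i$ and this conditional probability. Hence
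\[
|r_i(s)|\le\eta_i+(1-\eta_i)e^{-s/(Bb_i)} .
\]
Taking the right-hand side as a new variable $y$, we get
\[
\int_0^t|r_i(s)|^qds\le t\eta_i^q+Bb_i\int_{\eta_i}^1\frac{y^q-\eta_i^q}{y-\eta_i}\,dy
\le Ab_i2^{1-q}+Bb_i\Big(\Big(\frac34\Big)^q+\frac4q\Big).
\]
Here the integrand was bounded by $qy^{q-1}$ for $y\le3/4$ and by $4y^q$ for $y>3/4$. Since $\gamma_i\le2/b_i$, it follows that $\kappa(t)\le3A+11B$.

Now return to arbitrary components, and take $\Phi(x)=x_1+\dots+x_n$ with $a_i=a$ and $b_i=b\le a/4$. The laws of the components may still differ. Then $\Phi(X(s))$ is the number of customers in an infinite-server queue with $n$ sources. Put $p=b/(a+b)$, $\pi_j=\binom nj p^j(1-p)^{n-j}$ and $P_j=\pi_0+\dots+\pi_j$. The birth and death process $\Phi(Y)$ starts below $j$ with probability $P_{j-1}$, and it passes from $j-1$ to $j$ in mean time $bP_{j-1}/(j\pi_j)$. So for integer $u$, $1\le u\le n$,
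\[
\E\tau_Y=b\,\Sigma,\qquad\Sigma=\sum_{j=1}^u\frac{P_{j-1}^2}{j\pi_j}.
\]
Theorems \ref{t1} and \ref{t2} give the following.

\begin{Stat}
(i) For renewal components satisfying the three conditions above, with $K=1$, and for any monotone structure,
\[
\frac1{e(1+6A+22B)}\le\frac{\PP(\tau_X\le t)}{\PP(\tau_Y\le t)}\le1200 .
\]
(ii) For arbitrary independent stationary components with common means $a$ and $b\le a/4$, and for all $t>0$,
\[
\PP\Big(\max_{s\le t}\sum_{i=1}^nX_i(s)\ge u\Big)\le2\big(1+\sqrt{b/a}\big)^3\,\frac{1+t/b}{\Sigma}.
\]
\end{Stat}

For instance, fix $a$ and $b$, and let $u=np+x\sqrt{np(1-p)}+O(1)$ as $n\to\infty$. The frequency $\omega=u\pi_u/b$ in (\ref{freq}) is of order $\sqrt n$. On the other hand, by the local limit theorem and Fatou's lemma,
\[
\liminf\Sigma\ge(1-p)\int_{-\infty}^x\frac{\mathcal N(y)^2}{\mathcal N'(y)}\,dy ,
\]
where $\mathcal N$ is the standard normal distribution function. This integral is of order $e^{x^2/2}/x$ for large $x$.

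\bigskip

{\bf Example 2. A hierarchy of periodic components.}

\medskip

Let $N\ge2$ be an integer and $n=2K$. Take periodic components with
\[
b_i=N^{-i},\qquad a_i+b_i=N^{1-i},
\]
so that $p_i=1/N$ and $\nu_i=N^{i-1}$. Here $J_i=[N^{-i},N^{1-i}]$, and there are $K$ time scales. Let $F=\{(1,\ldots,1)\}$.

Extend the components periodically to the whole line. The set
\[
E_k=\{s:X_k(s)=\dots=X_n(s)=1\}
\]
has period $N^{1-k}$, and $E_n\ne\emptyset$. If $E_{k+1}\ne\emptyset$, it meets every half-open interval of length $N^{-k}$, and in particular every repair interval of component $k$. By induction $E_1\ne\emptyset$. Thus $\tau_X\le1$ whatever the phases $U_i$ are. By stationarity,
\[
\PP(\tau_X\le1/N)\ge1/N .
\]
This probability is at most $2/N$, since component $1$ has to be faulty at some time in $[0,1/N]$.

For the Markov model consider
\begin{equation}\label{test}
g(x)=\frac1n\sum_{k=1}^nx_1x_2\cdots x_k ,
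\end{equation}
which equals $1$ on $F$. We have $g=x_1\rho_1/n$ and $\nabla_ig=x_1\cdots x_{i-1}\rho_i/n$, where $\rho_i=1+x_{i+1}+x_{i+1}x_{i+2}+\cdots$. Comparison with a geometric distribution gives
\[
\|\rho_i\|^2\le c_N:=\frac{1+1/N}{(1-1/N)^2}\le6 .
\]
Hence $\|g\|^2\le6/(Nn^2)$, $\En(g)\le6/n$ and $Q_{1/N}(g)\le9/(Nn)$. Inequality (\ref{weak}) with $Z=Y$ and $\alpha=\infty$ now proves the following, and with it Theorem \ref{t1}(ii).

\begin{Stat}
For this system and $t=1/N$,
\[
\frac1N\le\PP(\tau_X\le t)\le\frac2N,\qquad\PP(\tau_Y\le t)\le\frac9{NK}.
\]
\end{Stat}

\bigskip

{\bf Example 3. Long lifetimes and the factor $2$.}

\medskip

Take $n$ groups of $m$ periodic components each. In group $k$ let $b_i=N^{-k}$ and $\nu_i=N^{k-1}/m$, so that $p_i=1/(Nm)$. Let $y_k$ be the indicator that group $k$ contains a faulty component, and let $F=\{y_1=\dots=y_n=1\}$. We take $t=1$ and let first $m\to\infty$, then $N\to\infty$. For large $m$ we have $K=1$ and $b=1/N$, while $a\to\infty$.

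Let $g$ be the function (\ref{test}) of $y_1,\ldots,y_n$. Since $\pi(y_k=1)\le1/N$, the calculation of Example 2 gives $\En(g)\le c_N/n$. The function $v=1-g$ takes values in $[0,1]$, vanishes on $F$, and equals $1$ with probability at least $1-1/N$. In the notation of the proof of Lemma \ref{l1},
\begin{gather*}
\PP(\tau_Y>1)\ge\langle v,e^{L'}v\rangle\ge\|v\|^2-\En(v)\ge1-1/N-c_N/n,\\
(1-1/N)^2\le\pi(v)^2=\langle v,-L\ell\rangle^2\le\En(v)\,\E\tau_Y .
\end{gather*}
So the upper limits of $\PP(\tau_Y\le1)$ and of $(1+b)/\E\tau_Y$ are both at most $1/n$.

We turn to the periodic system. As $m\to\infty$, the failure instants of group $k$ in $[0,1]$ converge in total variation to a Poisson process of rate $N^{k-1}$. We may therefore work with these independent Poisson processes. Call $[0,1)$ generation $0$. Let generation $k$ consist of the repair intervals of group $k$ that are contained in an interval of generation $k-1$. If generation $n$ is not empty, then $\tau_X\le1$.

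An interval of generation $k-1$ has length $N^{1-k}$, so its number of children is Poisson with mean $1-1/N$. Disjoint intervals have independent offspring. The expected number of overlapping pairs among the children of one interval is at most $1/N$, and each generation has mean size at most $1$. Hence, outside an event of probability at most $n/N$, the generation sizes agree with those of a Galton--Watson process.

It follows that the lower limit of $\PP(\tau_X\le1)$ is at least $\sigma_n$, the probability that a Galton--Watson process with Poisson offspring of mean $1$ survives to generation $n$. Kolmogorov's theorem (\cite{an}, ch.~I, \S9) states that a critical process with offspring variance $s^2\in(0,\infty)$ survives to generation $n$ with probability asymptotic to $2/(s^2n)$. Here $s^2=1$, so $n\sigma_n\to2$. This gives the following, and with it Theorem \ref{t2}(iii).

\begin{Stat}
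For every $\varepsilon>0$ there is a monotone system of independent periodic components with $a>1/\varepsilon$ and $b<\varepsilon$ such that
\[
\PP(\tau_X\le1)\ge(2-\varepsilon)\max\Big(\PP(\tau_Y\le1),\ \frac{1+b}{\E\tau_Y}\Big).
\]
\end{Stat}

\begin{thebibliography}{99}

\bibitem{amz} K.~Akbash, I.~Matsak, O.~Zakusylo, Estimates of the probability of a regenerative process reaching a high level, arXiv preprint, October 2025.

\bibitem{ab} D.~Aldous, M.~Brown, Inequalities for rare events in time-reversible Markov chains I, in: \emph{Stochastic Inequalities}, IMS Lecture Notes 22 (1992), 1--16.

\bibitem{an} K.B.~Athreya, P.E.~Ney, \emph{Branching Processes}, Springer, 1972.

\bibitem{aj} T.~Aven, U.~Jensen, \emph{Stochastic Models in Reliability}, Springer, 1999.

\bibitem{bp} R.E.~Barlow, F.~Proschan, Theory of maintained systems: distribution of time to first system failure, \emph{Math. Oper. Res.} 1 (1976), 32--42.

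\bibitem{bpp} I.~Benjamini, R.~Pemantle, Y.~Peres, Martin capacity for Markov chains, \emph{Ann. Probab.} 23 (1995), 1332--1346.

\bibitem{bro84} M.~Brown, On the reliability of repairable systems, \emph{Oper. Res.} 32 (1984), 607--615.

\bibitem{bro90} M.~Brown, Error bounds for exponential approximations of geometric convolutions, \emph{Ann. Probab.} 18 (1990), 1388--1402.

\bibitem{ck} C.~Cocozza-Thivent, V.~Kalashnikov, The failure rate in reliability: approximations and bounds, \emph{J. Appl. Math. Stochastic Anal.} 9 (1996), 497--530.

\bibitem{gbs} B.V.~Gnedenko, Yu.K.~Belyayev, A.D.~Solovyev, \emph{Mathematical Methods of Reliability Theory}, Academic Press, 1969.

\bibitem{ka} V.~Kalashnikov, \emph{Geometric Sums: Bounds for Rare Events with Applications}, Kluwer, 1997.

\bibitem{kv} C.~Kipnis, S.R.S.~Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, \emph{Comm. Math. Phys.} 104 (1986), 1--19.

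\bibitem{kov} I.N.~Kovalenko, A non-regenerative model of a redundant repairable system: bounds for the unavailability and asymptotical insensitivity to the lifetime distribution, \emph{J. Appl. Math. Stochastic Anal.} 9 (1996), 97--105.

\bibitem{lz} T.J.~Lyons, W.~Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, \emph{Ast\'erisque} 157--158 (1988), 249--271.

\bibitem{ross} S.M.~Ross, On the time to first failure in multicomponent exponential reliability systems, \emph{Stochastic Process. Appl.} 4 (1976), 167--173.

\bibitem{steif} J.E.~Steif, A survey of dynamical percolation, arXiv:0901.4760.

\end{thebibliography}

\end{document}
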